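# Rates of testing of the exactly calibrated maximum test for Gaussian linear models with stationary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ copies of a Gaussian vector $(Y,(X_i)_{i\in\mathcal I})$ with $p$ covariates are observed, and that at most one covariate acts on $Y$. To detect it, Verzelen and Villers recommend comparing the largest Fisher statistic with its exact null quantile given the design. We determine how far this test can be from the best test that knows the covariance, when the covariates are stationary. If the squared minimax rate is $u/n$, the squared rate of the test is at most of order $u^2/n$. The ratio of the two is at most of order $\sqrt{\log p/\log\log p}$. Both bounds are non asymptotic, and both are attained. The second rests on a new superconcentration inequality for maxima of stationary Gaussian processes.

**Key-words:** linear regression, multiple testing, maximum test, minimax separation rate, stationary process, superconcentration.

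## 1 Introduction

This paper deals with the random design regression

$$Y=\sum_{i\in\mathcal I}\theta_iX_i+\epsilon,\qquad |\mathcal I|=p\ge 3. \tag{1}$$

The vector $X$ is centered Gaussian with non singular covariance $\Sigma$, and $\epsilon$ is an independent centered Gaussian noise. We normalize $Y$ and each $X_i$ to have variance one. From $n$ independent copies, we test $\theta=0$ against the vectors with one non-zero component.

Following Baraud, Huet and Laurent [4], Verzelen and Villers [15] run one Fisher test per covariate and calibrate the family in two ways. Procedure $P_1$ is the Bonferroni correction. Procedure $P_2$ uses the exact null distribution of the smallest p-value given the design. Neither requires $\Sigma$.

Their guarantee for $P_2$ is the squared rate $\log p/n$, inherited from $P_1$. They also show that the minimax rate can be much faster for dependent covariates, and their simulations suggest that $P_2$ reaches it under constant correlation. We ask how much of the benefit of dependence exact calibration is guaranteed to recover. We work with stationary covariates, the class from which their examples are drawn.

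### 1.1 Presentation of the main results

Let $\rho_2$ be the rate of testing of $P_2$, and let $\rho_*$ be the minimax rate for known $\Sigma$. For every stationary $\Sigma$ and $n\gtrsim\log^5p$, we prove that

$$n\rho_2^2\lesssim (n\rho_*^2)^2\qquad\text{and}\qquad \frac{\rho_2^2}{\rho_*^2}\lesssim\sqrt{\frac{\log p}{\log\log p}}. \tag{2}$$

We construct processes on the one dimensional torus showing that neither inequality can be improved.

In particular, $P_2$ has the parametric rate whenever some test does. It improves on the order $\log p/n$ whenever $n\rho_*^2=o(\sqrt{\log p\,\log\log p})$, and this threshold is exact. For comparison, the worst ratio is of order $\log p$ for $P_1$ with equal weights, and also for $P_2$ without stationarity.

When the absolute correlation decreases with the distance, the ratio is at most of order $\log\log p$. Under constant correlation it is bounded, which confirms the simulations of [15].

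### 1.2 Application to maxima of Gaussian processes

The iterated logarithm in (2) comes from a result of separate interest. Consider a stationary Gaussian vector with unit variances, and let $w$ be the expectation of its maximum absolute value. Suppose that adding a multiple of order $w$ of its covariance function raises this expectation by only $O(1)$. Then the variance of the maximum is $O(1/\log w)$, and this order is optimal.

The superconcentration bounds of Chatterjee [5] and Tanguy [14] for stationary sequences use the decay of correlations. Ours assumes no decay.

### 1.3 Organization of the paper

Section 2 reviews earlier work and defines the rates. Section 3 bounds the rate of $P_2$, and Section 4 studies particular covariance matrices. The proofs are in Sections 5 and 6 and in the Appendix.

## 2 Description of the approach

### 2.1 Connection with tests of a Gaussian mean

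For large $n$, our problem amounts to detecting a shift of a Gaussian vector from its maximum. The optimality of this test has been studied under independence or weak dependence, by Arias-Castro, Candès and Plan [3] among others. Meinshausen, Maathuis and Bühlmann [12] show, under sparse dependence, that permutation calibration matches the best common threshold.

The standard guarantee under general dependence asks that the signal exceed the expected null maximum; see Addario-Berry *et al.* [2]. It gives only $\log p/n$ for constant correlation $1/2$, where the minimax rate is parametric.

The closest work in spirit is that of Wei, Wainwright and Guntuboyina [16]. They find the separation radius of the generalized likelihood ratio test for convex cones, and exhibit product cones on which it is suboptimal. Our alternative is a union of lines, so their theory does not apply.

For an arbitrary set of shift directions, the minimax radius was bounded below by Abdalla, Paouris and Vershynin [1]. Zheng and Wang [17] matched their bound with a mixture likelihood test. We know of no earlier sharp comparison between this radius and that of the calibrated maximum under general stationary dependence.

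### 2.2 Principle of Procedure $P_2$

Let $\mathbf Y,\mathbf X_i\in\mathbb R^n$ be the vectors of observations. The Fisher statistic of a covariate increases with its absolute empirical correlation with $\mathbf Y$. Hence $P_2$ rejects when

$$S=\sqrt n\,\max_{i}\frac{|\langle\mathbf Y,\mathbf X_i\rangle|}{\|\mathbf Y\|\,\|\mathbf X_i\|}$$

exceeds the upper $\alpha$-quantile of its null distribution given $\mathbf X$.

We call $\Sigma$ *stationary* if $\mathcal I$ is a finite abelian group and $\Sigma_{ij}$ depends only on $i-j$. This covers tori of every dimension.

### 2.3 Minimax rates of testing

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$, and let $(e_j)$ be the canonical basis. The signal to noise ratio of $\theta=\pm\lambda e_j$ is $\rho^2=\lambda^2/(1-\lambda^2)$.

As in [15], the rate of a test is the infimum of the values of $\rho$ beyond which its power is at least $1-\delta$, for all $j$ and both signs. Thus $\rho_*$ is the infimum of the rates of all level-$\alpha$ tests, which may use $\Sigma$ and $\operatorname{var}(Y)$.

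Let $1=c_{(1)}\ge\dots\ge c_{(p)}$ be the numbers $|\Sigma_{0j}|$ in decreasing order, and set

$$t=\min_{1\le j\le p}\frac{\log(2p/j)}{c_{(j)}}\in[\log2,\log 2p].$$

**Proposition 1.** *For any stationary $\Sigma$ and any $n$, we have $t\le L(\alpha,\delta)\,n\rho_*^2$.*

This is the usual second moment bound, a regression form of the one in [1].

### 2.4 Notations

The letter $L$ stands for positive constants that may change from line to line. Unless other arguments are shown, they depend at most on $\alpha$ and $\delta$. We write $\Phi$ for the standard normal distribution function and $z(a)=\Phi^{-1}(1-a)$.

Let $Z\sim\mathcal N(0,\Sigma)$, $M(x)=\max_i|x_i|$ and $w=\mathbb EM(Z)\le\sqrt{2\log 2p}$. Define $q(a)$ by $\mathbb P(M(Z)>q(a))=a$, and put

$$\pi(a,r)=\mathbb P\big(M(Z+r\Sigma e_0)>q(a)\big),\qquad \tau=\sup_{0<a\le1/2}\big[q(a/2)-q(a)\big].$$

The number $\tau$ measures the fluctuations of the null maximum. It is bounded by a universal constant; see (F1) below. Our standing hypothesis is:

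$(H)$ $\Sigma$ is stationary and $n\ge L_0\log^5p$, where $L_0=L_0(\alpha,\delta)$ is large enough.

## 3 Power of Procedure $P_2$

### 3.1 Reduction to a Gaussian shift

**Proposition 2.** *Let $K\ge1$ and $0<\eta<\alpha\wedge(1-\alpha)$. Assume that $\Sigma$ is stationary and $n\ge L(K,\eta)\log^5p$. If $r=\rho\sqrt n\le K\sqrt{\log p}$, then*

$$\pi(\alpha-\eta,r)-\eta\le\mathbb P_\theta(P_2\text{ rejects})\le\pi(\alpha+\eta,r)+\eta.$$

### 3.2 Rate of testing

**Theorem 3.** *Under $(H)$, $n\rho_2^2\le L\tau^2t^2$. In particular, $n\rho_2^2\le L(n\rho_*^2)^2$.*

The test does not need to find the active covariate. The signal also raises the $j$ statistics most correlated with it, by at least $rc_{(j)}$. Under the null hypothesis, the largest of these is already within about $\tau\log(2p/j)$ of the threshold.

Together with $n\rho_2^2\le L\log p$, Theorem 3 gives $\rho_2^2/\rho_*^2\le L\sqrt{\log p}$. To reach this order, a maximum would need fluctuations of order one while being insensitive to signals of order $\sqrt{\log p}$. The next result rules this out.

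**Theorem 4.** *Let $\Sigma$ be stationary. If $r\ge2$ and $\mathbb EM(Z+r\Sigma e_0)\le w+A$, then*

$$\operatorname{var}M(Z)\vee\tau^2\le L(A)\,\frac{\log(2+w/r)}{\log r}.$$

The proof shows that the location of the maximum is sensitive to a resampling of the noise. The amount of resampling varies with the frequency, and is given by the resolvent of the mean Hessian of $M$. The logarithmic gain is reminiscent of the theorem of Kahn, Kalai and Linial [11], but here it comes from convexity rather than hypercontractivity.

**Theorem 5.** *Under $(H)$,*

$$\rho_2^2\le L\,\rho_*^2\,\sqrt{\frac{\log p}{\log\log p}}.$$

## 4 Rates for particular covariance matrices

### 4.1 Least favourable stationary covariates

**Theorem 6.**

1. *For infinitely many $p$, there is a stationary $\Sigma$ on $\mathbb Z/p\mathbb Z$ such that, under $(H)$,*
$$n\rho_*^2\le L\sqrt{\log p\,\log\log p}\qquad\text{and}\qquad n\rho_2^2\ge(\log p)/L.$$
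2. *For every $u\ge2$, there are $p$ and a stationary $\Sigma$ on $\mathbb Z/p\mathbb Z$ such that, under $(H)$,*
$$n\rho_*^2\le Lu\qquad\text{and}\qquad n\rho_2^2\ge u^2/L.$$

Both inequalities in (2) are therefore sharp. In these examples a weak common factor carries the useful information, while another component makes the maximum fluctuate. The first example also attains the bound of Theorem 4.

**Remark.** For constant correlation $1/2$, $n\rho_*^2$ is bounded [15, Proposition 9] and $w\sim\sqrt{\log p}$. The Bonferroni threshold is asymptotic to $\sqrt{2\log p}$, so $P_1$ with equal weights loses a factor of order $\log p$. Now add one independent covariate. Two Fisher tests still achieve the parametric rate, but $P_2$ detects the new covariate only through a threshold of order $\sqrt{\log p}$. Thus (2) fails for general $\Sigma$.

### 4.2 Correlations that decrease with the distance

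**Proposition 7.** *Assume $(H)$ with $\mathcal I=\mathbb Z/p\mathbb Z$.*

1. *If all correlations equal some $c\in[0,1)$, then $\rho_2\le L\rho_*$.*
2. *If $|\Sigma_{ij}|$ is a non increasing function of the toroidal distance, then $n\rho_2^2\le Lt\log(2+t)$. Hence $\rho_2^2\le L\rho_*^2\log\log p$.*

We do not know whether the logarithm in the second part is needed. We have not tried to optimize the power of $\log p$ in $(H)$.

## 5 Proofs of Theorems 3, 4, 5 and Proposition 7

We use the following known facts.

**(F1)** For fixed $y$, $M(Z+y)$ is a 1-Lipschitz function of a standard Gaussian vector, so its variance is at most one. By Gaussian isoperimetry, for $a\le1/2$,
$$q(a/2)-q(a)\le z(a/2)-z(a)\le L/\sqrt{\log(1/a)}.$$

**(F2)** (Ehrhard [8].) If $g$ is convex, then $x\mapsto\Phi^{-1}(\mathbb P(g(Z)\le x))$ is concave.

**(F3)** (Hargé [9].) If $C$ is a convex set of positive probability, $m=\mathbb E[Z\mid Z\in C]$ and $g$ is convex, then $\mathbb E[g(Z-m)\mid Z\in C]\le\mathbb Eg(Z)$.

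**(F4)** (Nazarov; see [6].) The maximum of $d$ jointly Gaussian variables with unit variances and arbitrary means has density at most $\sqrt{2\log d}+2$.

**(F5)** A density $f$ on $\mathbb R$ with variance $v$ satisfies $\sup f\ge(12v)^{-1/2}$. If $f$ is log-concave, then $\sup f\le v^{-1/2}$, its value at the median is at least $\frac12\sup f$, and its hazard rate is non decreasing. Convolution preserves log-concavity, and a maximum of i.i.d. Gaussian variables has a log-concave density.

Let $U(x)=\nabla M(x)\in\{\pm e_i\}$, which is defined almost everywhere. Translations and the global change of sign preserve both $M$ and the law of $Z$, and they act transitively on $\{\pm e_i\}$. Consequently,

$$U(Z)\text{ is uniform on }\{\pm e_i\}\text{ and independent of }M(Z). \tag{3}$$

### Proof of Theorem 3

By Anderson's inequality, $\pi(a,r)$ is non decreasing in $r\ge0$. Let $r_0$ be the smallest $r$ such that $\pi(\alpha/2,r)=1-\delta/2$.

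Propositions 2 and 5 of [15] show that, for $n\ge L\log p$, the power of $P_2$ is at least $1-\delta$ when $\rho\sqrt n\ge K\sqrt{\log p}$, with $K=K(\alpha,\delta)$. Below this value, we apply our Proposition 2 with $\eta=(\alpha\wedge\delta)/2$. This gives

$$n\rho_2^2\le r_0^2. \tag{4}$$

Let $j$ attain the minimum defining $t$. Let $D$ consist of $j$ indices $i$ with $|\Sigma_{0i}|\ge c_{(j)}$, and set $M_D=\max_{i\in D}\operatorname{sign}(\Sigma_{0i})Z_i$. Then

$$M(Z+r\Sigma e_0)\ge M_D+rc_{(j)}.$$

Moreover, (3) gives

$$\frac j{2p}\,\mathbb P(M(Z)>x)\le\mathbb P(M_D>x)\le\mathbb P(M(Z)>x). \tag{5}$$

We convert these upper tail bounds into a lower tail bound by means of (F2), a use of Ehrhard's inequality close to that of Paouris and Valettas [13]. Put

$$G(x)=\Phi^{-1}(\mathbb P(M_D\le x)),\quad z_0=z\big(\tfrac j{4p}\big),\quad x_0=q(\tfrac12),\quad x_1=q\big(1-\Phi(2z_0+1)\big).$$

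By (5), $G(x_0)\le z_0$ and $G(x_1)\ge2z_0+1$. Since $0<z_0\le\sqrt{2\log(4p/j)}$, the definition of $\tau$ gives $x_1-x_0\le L\tau\log(2p/j)$. It also gives $q(\alpha/2)-x_0\le L\tau$.

For $y=1\vee z(\delta/2)$, the concavity of $G$ yields

$$G\big(x_0-y(x_1-x_0)\big)\le(1+y)z_0-y(2z_0+1)\le-y.$$

Hence $\pi(\alpha/2,r)\ge1-\delta/2$ as soon as $rc_{(j)}\ge q(\alpha/2)-x_0+y(x_1-x_0)$. Therefore

$$r_0\le L\tau t. \tag{6}$$

The theorem follows from (4), (6), (F1) and Proposition 1. ∎

### Proof of Theorem 4

By stationarity, symmetry and convexity, the assumption extends to

$$\mathbb EM(Z+\Sigma x)\le w+A\qquad\text{whenever }\|x\|_1\le r. \tag{7}$$

**The mean Hessian and its resolvent.** Set $\Gamma=p\,\Sigma^{-1}\mathbb E[Z\,U(Z)^T]$. By (3) and symmetry,

$$\mathbb E[Z\mid U(Z)=v]=\Sigma\Gamma v,\qquad(\Sigma\Gamma)_{00}=w. \tag{8}$$

We claim that $\Gamma$ is symmetric and that $\Gamma_{ii}\ge\sum_{k\ne i}|\Gamma_{ik}|$ for all $i$. To see this, consider $M_\beta(x)=\beta^{-1}\log\sum_i\cosh(\beta x_i)$. Its Hessian is $\beta(\operatorname{diag}(a)-dd^T)$, where

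$$a_i=\frac{\cosh\beta x_i}{\sum_k\cosh\beta x_k},\qquad d_i=\frac{\sinh\beta x_i}{\sum_k\cosh\beta x_k}.$$

This Hessian has both properties, because $|d_i|\sum_k|d_k|\le a_i$. Gaussian integration by parts gives $\mathbb E\nabla^2M_\beta(Z)=\Sigma^{-1}\mathbb E[Z\,\nabla M_\beta(Z)^T]$. This tends to $\Gamma/p$ as $\beta\to\infty$, which proves the claim.

In particular, $\Gamma$ is positive semidefinite. It is also translation invariant, so it commutes with $\Sigma$, the group being abelian. Define

$$R=(I+4\Gamma/r)^{-1},\qquad H=-\log R.$$

Diagonal dominance gives $\|(I+4\Gamma/r)x\|_1\ge\|x\|_1$. Since $\Gamma R=\frac r4(I-R)$, we obtain

$$\|Rx\|_1\le\|x\|_1,\qquad\|\Gamma Rx\|_1\le\tfrac r2\|x\|_1. \tag{9}$$

Let $\sigma_k$, $\gamma_k$ and $h_k$ be the eigenvalues of $\Sigma$, $\Gamma$ and $H$ in a common orthonormal eigenbasis. The weights $\sigma_k/p$ sum to one, and $\sum_k\sigma_k\gamma_k/p=w$ by (8). The diagonal entries of $\Sigma H$ are all equal. By Jensen's inequality, their common value satisfies

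$$\bar h=\sum_k\frac{\sigma_k}p\log\Big(1+\frac{4\gamma_k}r\Big)\le\log\Big(1+\frac{4w}r\Big). \tag{10}$$

**Resampling moves the maximizer.** Let $Z'$ be an independent copy of $Z$. For $s\in[0,1]$, put

$$Z^s=sRZ+(I-s^2R^2)^{1/2}Z'.$$

As $R$ commutes with $\Sigma$, the vector $Z^s$ has the law of $Z$. We show that

$$\mathbb E\big|U(Z^s)^T\Sigma R\,U(Z)\big|\le\frac{2(A+1)}r. \tag{11}$$

Fix $v\in\{\pm e_i\}$ and let $y=\frac r2\Sigma Rv$. The function $F_v(x)=M(x+y)\vee M(x-y)$ is convex, and

$$F_v(x)\ge M(x)+|U(x)^Ty|. \tag{12}$$

Up to a null set, $\{x:U(x)=v\}$ is a convex cone, whose barycenter is given by (8). Applying (F3) conditionally on $Z'$, we get

$$\mathbb E[F_v(Z^s)\mid U(Z)=v]\le\mathbb EF_v(Z+s\Sigma\Gamma Rv)=\mathbb E\big[M(Z+\Sigma x_+)\vee M(Z+\Sigma x_-)\big],$$

where $x_\pm=s\Gamma Rv\pm\frac r2Rv$. By (9), $\|x_\pm\|_1\le r$.

By (7) and (F1), the two variables on the right have means at most $w+A$ and variances at most one. The expectation of their maximum is thus at most $w+A+1$. Averaging over $v$, and using (12) together with $\mathbb EM(Z^s)=w$, proves (11).

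**A variance inequality.** Let $f=\varphi\circ M$, where $\varphi$ is 1-Lipschitz. Expand $f(Z)$ in the orthonormal Hermite polynomials of the standardized eigen-coordinates of $Z$. Call the coefficients $f_\nu$, for $\nu\in\mathbb N^p$. Then

$$\operatorname{var}f(Z)=\sum_{\nu\ne0}f_\nu^2,\qquad\mathbb E\big[\nabla f(Z)^T\Sigma H\nabla f(Z)\big]=\sum_{\nu\ne0}(\nu\cdot h)f_\nu^2,$$

$$\int_0^1\mathbb E\big[\nabla f(Z^s)^T\Sigma R\,\nabla f(Z)\big]\,ds=\int_0^1\sum_{\nu\ne0}|\nu|s^{|\nu|-1}e^{-\nu\cdot h}f_\nu^2\,ds=\sum_{\nu\ne0}e^{-\nu\cdot h}f_\nu^2. \tag{13}$$

Since $\nabla f=\varphi'(M)U$, the second sum equals $\bar h\,\mathbb E\varphi'(M(Z))^2$. By (11), the quantity (13) is at most $2(A+1)/r$.

For $x\ge0$ and $\kappa>0$, we have $1\le x/\kappa+e^{\kappa-x}$. Taking $x=\nu\cdot h$ and $\kappa=\frac14\log r$ gives

$$\operatorname{var}\varphi(M(Z))\le\frac{4\bar h}{\log r}\,\mathbb E\varphi'(M(Z))^2+2(A+1)r^{-3/4}. \tag{14}$$

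With $\varphi(x)=x$, inequalities (10) and (14) prove the bound on the variance.

**Bound on $\tau$.** Fix $a\le1/2$, and set $\ell=q(a/2)-q(a)$ and $\varphi(x)=(x-q(a))_+\wedge\ell$. The variable $\varphi(M(Z))$ equals $0$ with probability at least $1/2$, and equals $\ell$ with probability $a/2$. Hence

$$\operatorname{var}\varphi(M(Z))\ge a\ell^2/4. \tag{15}$$

We also have $\mathbb E\varphi'(M(Z))^2=a/2$. If $a\ge r^{-1/2}$, then (14) gives

$$\ell^2\le\frac{8\bar h}{\log r}+8(A+1)r^{-1/4}.$$

If $a<r^{-1/2}$, then (F1) gives $\ell^2\le L/\log r$. In view of (10), both bounds are of the required order. ∎

### Proof of Theorem 5

Let $r_0$ be as in the proof of Theorem 3, so that $\mathbb P(M(Z+r_0\Sigma e_0)\le q(\alpha/2))=\delta/2$. By (F1) and two applications of Chebyshev's inequality,

$$r_0\le\mathbb EM(Z+r_0\Sigma e_0)\le w+A,\qquad A=\sqrt{2/\alpha}+\sqrt{2/\delta}.$$

Put $W=\sqrt{2\log2p}+A\ge4$. By (4), (6) and Proposition 1,

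$$\rho_2^2/\rho_*^2\le Lr_0^2/t\le L\tau r_0.$$

If $r_0\le\sqrt W$, then $\tau r_0\le L\sqrt W$. Otherwise $\sqrt W<r_0\le W$, and Theorem 4 yields

$$\tau r_0\le L\,r_0\sqrt{\frac{\log(2+W/r_0)}{\log W}}\le\frac{LW}{\sqrt{\log W}}.$$

In both cases, $\tau r_0\le L\sqrt{\log p/\log\log p}$. ∎

### Proof of Proposition 7

By Theorem 3 and Proposition 1, it suffices to prove $\tau^2\le L/t$ in the first case and $\tau^2\le L\log(2+t)/t$ in the second.

**Constant correlation.** Here $t=\log2p\wedge(\log2)/c$. Write $Z_i=\sqrt c\,\xi+\sqrt{1-c}\,\xi_i$, with independent standard Gaussian variables. The variance of $\max_i\xi_i$ is at most $L/\log p$; see [5]. Thus $\max_iZ_i$ has a log-concave density and variance at most $L/t$.

By (F5), its hazard rate is at least $\sqrt t/L$ beyond the median. Its upper quantiles $q_+$ therefore satisfy $q_+(a/4)-q_+(a)\le L/\sqrt t$ for $a\le1/2$. We conclude from $q_+(a)\le q(a)\le q_+(a/2)$.

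**Decreasing correlation.** We follow the hypercontractive method of [5, 14], at all scales at once. Let $Z_s=sZ+\sqrt{1-s^2}Z'$. Let $J$ and $J_s$ be the indices attaining $M(Z)$ and $M(Z_s)$, and let $B$ be the event that both maxima exceed $q(a)$. Identity (13) with $R=I$, together with (15), gives

$$\frac{a\ell^2}4\le\int_0^1\!\!\int_0^1\mathbb P(B,\ J-J_s\in D_y)\,dy\,ds,\qquad D_y=\{i:|\Sigma_{0i}|>y\}.$$

The set $D=D_y$ is a symmetric arc, and $|D|\le2pe^{-ty}$ by the definition of $t$. If $J-J_s\in D$, then both $J$ and $J_s$ lie in $k+D$ for at least $|D|/2$ values of $k$.

By (3), the event $\{M(Z)>q(a),\,J\in k+D\}$ has probability $a|D|/p$. Gaussian hypercontractivity [10] states that $\mathbb P(Z\in E,Z_s\in E)\le\mathbb P(Z\in E)^{2/(1+s)}$ for every Borel set $E$. Summing over $k$, we get

$$\mathbb P(B,\ J-J_s\in D)\le\frac{2p}{|D|}\Big(\frac{a|D|}p\Big)^{2/(1+s)}\le4a\,e^{-ty(1-s)/2}.$$

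Integration gives $\ell^2\le L\log(2+t)/t$. ∎

## 6 Proofs of Theorem 6 and Proposition 1

### Proof of Theorem 6

**Preliminaries.** Set

$$\Delta(r)=\sup_x\big[\mathbb P(M(Z+r\Sigma e_0)>x)-\mathbb P(M(Z)>x)\big],$$

and fix $\eta=\frac14[\alpha\wedge(1-\alpha-\delta)]$. Suppose that $r\le\sqrt{\log p}$ and $\Delta(r)<\eta$. Proposition 2 then bounds the power of $P_2$ at $\rho=r/\sqrt n$ by $\alpha+3\eta<1-\delta$. Hence $n\rho_2^2\ge r^2$.

Both examples contain an independent common factor of variance $c$, with $1/\log p\le c\le1/2$. Their covariance matrices are singular, so in the end we replace $\Sigma$ by $(1-\varepsilon)\Sigma+\varepsilon I$. For small $\varepsilon$ this preserves $\Delta(r)<\eta$, since the two distribution functions converge uniformly to continuous limits.

After this replacement, the average $\bar X$ of the covariates satisfies $\operatorname{cov}(\bar X,X_j)=\operatorname{var}(\bar X)\ge c/2$. Thus $\operatorname{corr}(Y,\bar X)^2\ge\lambda^2c/2$. By Theorem 3 of [15], the Fisher test of $Y$ on $\bar X$ has power at least $1-\delta$ once this squared correlation exceeds $L/n$. Under $(H)$, it follows that

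$$n\rho_*^2\le L/c. \tag{16}$$

Let $p_1,\dots,p_N$ be distinct primes in $[Q,2Q]$, and let $p=\prod_ip_i$. By the Chinese remainder theorem, the residues of $x\in\mathbb Z/p\mathbb Z$ modulo the $p_i$ can be chosen freely.

**First example.** Take $N$ large and $Q=N^9$, so that enough primes exist. Set $b=\sqrt{\log Q}$ and $c=1/(\sqrt N\,b^2)$. With independent standard Gaussian variables, define the stationary process

$$Z_x=\sqrt c\,\xi+\sqrt{\frac{1-c}N}\sum_{i=1}^N\xi_{i,\,x\bmod p_i}.$$

Then $M(Z)=M_+\vee M_-$, where

$$M_\pm=\pm\sqrt c\,\xi+\sqrt{\frac{1-c}N}\sum_{i=1}^N\max_y(\pm\xi_{i,y}).$$

By (F4) and (F5), each block maximum has a log-concave density and variance at least $1/(Lb^2)$. The same therefore holds for $M_+$ and $M_-$. Their densities are thus at most $Lb$, and so is the density of $M(Z)$.

Let $r=\kappa\sqrt N\,b$, with $\kappa\le1/2$. Adding $r\Sigma e_0$ to $Z$ amounts to adding $r\sqrt c$ to $\xi$, and $r\sqrt{(1-c)/N}\le b/2$ to each $\xi_{i,0}$. Consider the event that, for every $i$,

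$$|\xi_{i,0}|\le b/2,\qquad\max_{y\ne0}\xi_{i,y}\ge b,\qquad\min_{y\ne0}\xi_{i,y}\le-b.$$

Its complement has probability at most $2NQ^{-1/8}+2N\Phi(b)^{Q-1}$, which tends to zero as $N\to\infty$.

On this event the shift changes no block maximum or minimum, so that $M(Z+r\Sigma e_0)\le M(Z)+rc$. Therefore

$$\Delta(r)\le Lb\,rc+o(1)=L\kappa+o(1).$$

This is below $\eta$ for a small constant $\kappa$ and all large $N$.

Finally, $Nb^2\le\log p\le2Nb^2$, and $\log\log p$ is of order $b^2$. Hence $n\rho_2^2\ge r^2\ge(\log p)/L$, while (16) gives $n\rho_*^2\le L\sqrt{\log p\,\log\log p}$.

**Second example.** Let $c=1/u$, $r=\kappa u$ and $\omega(y)=(\cos2\pi y,\sin2\pi y)$. With independent $\zeta_i\sim\mathcal N(0,I_2)$, define

$$Z_x=\sqrt c\,\xi+\sqrt{\frac{1-c}N}\sum_{i=1}^N\langle\zeta_i,\omega(x/p_i)\rangle.$$

Fix $N$ and let $Q\to\infty$. Then $M(Z+r\Sigma e_0)$ converges almost surely to

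$$|\sqrt c\,\xi+rc|+\sqrt{\frac{1-c}N}\sum_{i=1}^N\|\zeta_i+a\,\omega(0)\|,\qquad a=r\sqrt{\frac{1-c}N}.$$

The same formula with $r=0$ gives the limit of $M(Z)$.

The difference $\|\zeta_i+a\omega(0)\|-\|\zeta_i\|$ is bounded by $a$ in absolute value. Its mean is a smooth even function of $a$, hence is $O(a^2)$. So the effect of $a$ on the normalized sum tends to zero in $L^2$ as $N\to\infty$.

After centering, the normalized sum converges in law to a Gaussian variable with variance at least $\frac12\operatorname{var}\|\zeta_1\|$, independent of $\xi$. The first term is shifted by at most $rc$. It follows that

$$\limsup_{N\to\infty}\ \lim_{Q\to\infty}\Delta(r)\le Lrc=L\kappa.$$

Choose $\kappa$ small, and then $N$ and $Q$ so large that $\Delta(r)<\eta$ and $\log p\ge u^2$. We obtain $n\rho_2^2\ge\kappa^2u^2$, and (16) gives $n\rho_*^2\le Lu$. ∎

### Proof of Proposition 1

Let $\Lambda_i$ be the likelihood ratio of $\theta=\lambda e_i$ with respect to $\theta=0$. The proof of Proposition 8 in [15] gives

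$$\mathbb E_0[\Lambda_i\Lambda_j]=(1-\lambda^2\Sigma_{ij})^{-n}\le\exp(n\rho^2|\Sigma_{ij}|).$$

Suppose that $x=n\rho^2/t<1$. Since $c_{(j)}\le\log(2p/j)/t$,

$$\mathbb E_0\Big(\frac1p\sum_i\Lambda_i\Big)^2\le\frac1p\sum_{j=1}^p\Big(\frac{2p}j\Big)^x\le\frac{2^x}{1-x}.$$

The average power of any level-$\alpha$ test is therefore at most $\alpha+\frac12\big(2^x/(1-x)-1\big)^{1/2}$. This is less than $1-\delta$ when $x\le1/L$. ∎

## Appendix

### Proof of Proposition 2

In this proof, $L$ may depend on $K$ and $\eta$. By scale invariance and symmetry, we may take $\mathbf Y=\rho\mathbf X_0+\boldsymbol\epsilon$, with $\boldsymbol\epsilon\sim\mathcal N(0,I_n)$.

Let $\widehat\Sigma$ be the Gram matrix of the unit vectors $\mathbf X_i/\|\mathbf X_i\|$. By Bernstein's inequality and a union bound, with probability at least $1-\eta/3$,

$$\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\ \vee\ \Big|\frac{\|\mathbf X_0\|}{\sqrt n}-1\Big|\le L\sqrt{\frac{\log p}n}.$$

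Condition on such a design. The vector $\widehat Z$ with entries $\langle\boldsymbol\epsilon,\mathbf X_i\rangle/\|\mathbf X_i\|$ has law $\mathcal N(0,\widehat\Sigma)$, and

$$S=\frac{\sqrt n}{\|\mathbf Y\|}\,M\Big(\widehat Z+r\frac{\|\mathbf X_0\|}{\sqrt n}\widehat\Sigma e_0\Big).$$

With conditional probability at least $1-\eta/3$, both $M(\widehat Z)$ and $\big|\|\mathbf Y\|-\sqrt n\big|$ are at most $L\sqrt{\log p}$. On this event,

$$|S-M(\widehat Z+r\Sigma e_0)|\le L\,\frac{\log p}{\sqrt n}.$$

We now use the Gaussian comparison inequality of [7]. It concerns two centered Gaussian vectors in $\mathbb R^d$, one of which has unit variances. If their covariances differ entrywise by at most $\varepsilon$, then their joint distribution functions differ by at most $L\sqrt\varepsilon\log d$.

Apply this to $(Z,-Z)$ and $(\widehat Z,-\widehat Z)$, and then use (F4). The conditional distribution function of $S$ differs from the distribution function of $M(Z+r\Sigma e_0)$ by at most

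$$\frac\eta3+L\Big(\frac{\log^5p}n\Big)^{1/4}+L\Big(\frac{\log^3p}n\Big)^{1/2}\le\frac{2\eta}3.$$

For $r=0$, this places the threshold of $P_2$ between $q(\alpha+\eta)$ and $q(\alpha-\eta)$. The same bound for general $r$, integrated over the design, gives the result. ∎
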